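# Robust Gaussian Processes with Log-Concave Posteriors: A Sharp Threshold for Coordinatewise Parameterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) models that reject outliers usually have multimodal posteriors. Ament et al. (2024) found that the log marginal likelihood can be concave in reparameterized point-specific noise variances, provided the covariance is diagonally dominant and the labels are small. We construct a heavy-tailed model whose posterior is log-concave, jointly in the function values and the noise parameters, for **every kernel, design and label vector**. The kernel and the base noise level are held fixed. The prior allows the model to discard any set of points carrying at most a share $\eta$ of the information in each direction, where $\eta$ is any number below

$$\eta^*=1-\Big(\max_{u>0}\,2ue^{-u^2}\!\int_0^u e^{t^2}dt\Big)^{-1}\approx 0.2216 .$$

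On designs with small leverage, this covers randomly placed corruptions with arbitrary values at any rate below $\eta^*$. If the clean data follow the GP and the corruptions exceed a constant multiple of $\sqrt{\log n}$ noise standard deviations, the fitted GP equals the oracle GP with high probability. The constant $\eta^*$ is sharp among parameterizations that apply a common map to each variance. At larger corruption rates, concavity for all labels forces the residual needed for rejection to grow linearly with the top eigenvalue of the kernel matrix.

## 1 Introduction

A robust regression model should ignore a grossly corrupted label, and it should be possible to fit the model reliably. These goals conflict. Log-concave likelihoods, such as the Huber and Laplace likelihoods, give tractable posteriors, but an outlier keeps pulling on the fit however large it becomes. Heavy-tailed likelihoods reject outliers [12], but their posteriors can have several modes [8].

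Ament et al. [2] suggested a way around the conflict. They give each observation its own noise variance and change variables so that the log marginal likelihood becomes strongly concave. Their guarantee requires a diagonally dominant covariance and a bound on the norm of the labels. The first condition excludes densely sampled inputs, where neighbors expose an outlier. The second excludes large outliers.

This leaves a basic question: can a GP be concave in its noise parameters for all kernels and labels, and still reject a constant fraction of outliers near the noise level? We show that it can, and we determine the largest such fraction for coordinatewise parameterizations. Our contributions are:

1. We give an exact criterion for the data-fit term of the marginal likelihood to be concave for all labels (Lemma 3).
2. For each information budget $\eta<\eta^*$, we construct a model with a proper prior whose posterior is log-concave for every fixed kernel, design, noise level and label vector (Theorem 6).
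3. For outlier sets within the budget, we bound the distance from the fitted GP to the oracle GP. The distance is zero when the residuals of inliers and outliers are separated by fixed cutoffs. The full posterior also rejects diverging outliers (Theorem 7, Corollary 8, Proposition 9).
4. We prove that above the corruption rate $\eta^*$, no common coordinatewise parameterization and no prior combine concavity for all labels with rejection on a scale independent of the kernel (Theorem 10).

All proofs are in Appendix A.

## 2 Preliminaries

We write $D_a$ for the diagonal matrix with diagonal $a$, $\odot$ for the entrywise product, and $1_O$ for the indicator vector of $O\subseteq[n]$. Scalar functions act on vectors entrywise.

### 2.1 Gaussian Processes

Let $f\sim\mathcal{GP}(0,k)$. Fix inputs $x_1,\dots,x_n$ with $k(x_i,x_i)>0$, their kernel matrix $K$, and a base noise variance $\sigma^2>0$. Factor $K/\sigma^2=\Phi\Phi^\top$, where $\Phi\in\mathbb R^{n\times p}$ has full column rank and rows $\phi_i^\top$. Then $f(x_i)=\sigma\phi_i^\top\theta$ with $\theta\sim\mathcal N(0,I)$. Set

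$$A=I+\Phi^\top\Phi,\qquad H=\Phi A^{-1}\Phi^\top=K(K+\sigma^2I)^{-1},\qquad L=\lambda_{\max}(K)/\sigma^2 .$$

The numbers $H_{ii}$ are the *leverages*. With $\|\cdot\|_k$ the reproducing kernel norm, define

$$\|f\|_*^2=\|f\|_k^2+\sigma^{-2}\sum_i f(x_i)^2 .$$

We can write $f=f_\theta+f^\perp$, where $f_\theta=\mathbb E[f\mid\theta]$ and $f^\perp$ is independent of $\theta$ and vanishes at the inputs. Then $\|f_\theta\|_*^2=\theta^\top A\theta$.

### 2.2 Noise Models

**Point-specific variances.** As in [2], the likelihood is $y_i\mid f,\rho\sim\mathcal N(f(x_i),\sigma^2+\rho_i)$ with $\rho_i\ge0$. The limit $\rho_i=\infty$ removes point $i$.

**Sparse corruptions.** Labels in an unknown set $O$ are replaced by arbitrary values. The *oracle GP* is the standard GP posterior given only the labels outside $O$.

## 3 Related Work

**Robust GPs.** Student-$t$ GPs are fitted by approximate inference [8]. Altamirano et al. [1] keep conjugacy by computing weights from the labels before fitting. Recent methods learn point-specific variances by iterative updates [11, 15]. The closest result to ours is the conditional concavity theorem of [2], from which we take the idea of mapping each variance to $[0,1]$.

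**Hidden convexity.** Writing a robust loss as a minimum over weights is classical [3, 7]. So is offsetting a mildly nonconvex term by a strongly convex one [4, 14], and Zhang [18] uses convexity restricted to sparse supports. Section 5.4 shows what offsetting against the GP prior alone achieves. Cauchy and Student-$t$ location-scatter likelihoods have unique maximizers [6, 9], but those results do not cover regression. Yu et al. [17] use a semidefinite relaxation of a bounded loss.

**Spectral constraints.** Our information budget adapts the constraint of Chen, Koehler, Moitra and Yau [5]. They impose it on the weights of a nonconvex least squares objective and show that its stationary points are accurate. With a sum-of-squares relaxation they tolerate contamination rates close to $1/2$, which is more than we do. They also prove lower bounds against convex M-estimators. Those bounds concern sums of per-point losses and do not apply to our coupled objective.

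The new step here is to impose the constraint on a nonlinear function of the weights, chosen so that the exact posterior becomes log-concave. We know of no earlier GP model that has a log-concave posterior for all data and rejects outliers on a scale independent of the kernel.

## 4 Robust Gaussian Process Regression under an Information Budget

### 4.1 The Reparameterized Likelihood

**Definition 1 (Link).** A *link* is a continuous bijection $g:[0,1]\to[0,1]$ that is $C^2$ with $g'<0$ on $(0,1)$. It parameterizes the variances by

$$\sigma^2+\rho_i=\sigma^2/g(s_i).$$

Its *curvature*, defined where $g''>0$, and its *rejection ratio* are

$$c=g-\frac{2g'^2}{g''},\qquad R=\sup_{0<s<t<1}\sqrt{g'(s)/g'(t)} .$$

Thus $s_i=0$ gives point $i$ full weight and $s_i=1$ removes it.

To interpret $c$ and $R$, suppose $g''>0$ and let a point with residual $r>0$ choose $s$ to minimize $g(s)r^2+\lambda s$. An interior solution satisfies $r=\sqrt{\lambda/|g'(s)|}$. So $R$ is the residual at which the point is removed, divided by the residual at which down-weighting begins. The point pulls on the fit with force $\psi=g(s)r$, and differentiation gives

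$$d\psi/dr=c(s). \tag{1}$$

Rejection therefore requires negative curvature somewhere.

### 4.2 The Information Budget

**Definition 2 (Information Share).** For $s\in[0,1]^n$, let

$$\iota(s)=\lambda_{\max}\big(A^{-1/2}\Phi^\top D_s\Phi A^{-1/2}\big),\qquad \mathcal C_\eta=\{s\in[0,1]^n:\iota(s)\le\eta\}.$$

For a set $O$, write $\iota(O)=\iota(1_O)=\lambda_{\max}(H_{OO})$.

The function $\iota$ is convex, subadditive and increasing in each coordinate, and $\iota(s)\le\max_i s_i$. Hence $\mathcal C_\eta$ is compact and convex and contains $[0,\eta]^n$. For the constant kernel $k\equiv\sigma^2$, the share $\iota(O)=|O|/(n+1)$ is essentially the fraction of outliers. In general $\iota(O)\le\sum_{i\in O}H_{ii}$.

### 4.3 The Prior and the Posterior

Choose a cutoff $\tau>0$ and set $\lambda=\tau^2|g'(0)|$. The prior is

$$\pi(s)\ \propto\ 1\{s\in\mathcal C_\eta\}\prod_i g(s_i)^{-1/2}e^{-\lambda s_i/2}. \tag{2}$$

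It does not depend on the labels. The links we construct satisfy $g(s)\ge|g'(1)|(1-s)$ with $g'(1)\ne0$, so the prior is proper. Without the constraint, it would give independent noise with Cauchy-like tails.

Define

$$J(\theta,s)=\|\theta\|^2+\sum_i g(s_i)\,(y_i/\sigma-\phi_i^\top\theta)^2,\qquad q(s)=\min_\theta J(\theta,s),\qquad A_s=I+\Phi^\top D_{g(s)}\Phi .$$

Up to additive constants, for $s\in\mathcal C_\eta$,

$$-2\log p(\theta,s\mid y)=J(\theta,s)+\lambda\sum_i s_i, \tag{3}$$

$$-2\log p(s\mid y)=q(s)+\log\det A_s+\lambda\sum_i s_i. \tag{4}$$

Here $q(s)=y^\top(K+\sigma^2I+D_\rho)^{-1}y$ is the usual data-fit term. The *fitted GP* is the GP posterior with the variances given by the minimizer $\hat s$ of (4).

## 5 Theoretical Analysis

We first reduce concavity to a matrix inequality and find the best link for that inequality. We then analyze the resulting model and prove that its threshold cannot be improved.

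### 5.1 A Criterion for Concavity

**Lemma 3 (Concavity Criterion).** Let $g$ be a link and $s\in(0,1)^n$. Put

$$V=\Phi A_s^{-1}\Phi^\top,\qquad r=(I+\Phi\Phi^\top D_{g(s)})^{-1}y/\sigma,\qquad N=D_{g''(s)}-2D_{g'(s)}VD_{g'(s)} .$$

Then

$$\nabla^2q=N\odot rr^\top,\qquad \nabla^2\log\det A_s=\tfrac12N\odot V+\tfrac12\operatorname{diag}\big(g''(s_i)V_{ii}\big).$$

The following are equivalent:

1. $\nabla^2q(s)\succeq0$ for every $y$.
2. $N\succeq0$.
3. $g''(s_i)>0$ for all $i$, and $I+\Phi^\top D_{c(s)}\Phi\succeq0$.

The third condition says that the positive curvature of the retained points can compensate for the negative curvature of the rejected ones. If $c$ is affine, the condition is a linear matrix inequality in $s$ and defines a convex set.

### 5.2 The Optimal Parameterization

Let $\Lambda(u)=2ue^{-u^2}\int_0^ue^{t^2}dt$, which is $2u$ times Dawson's integral. Its maximum is $M\approx1.28475$, attained at $u^*\approx1.502$. Thus $\eta^*=1-1/M$.

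For $0<u_0<u_1$, define a link parametrically, for $u\in[u_0,u_1]$, by

$$s=\frac1{Z_0}\int_{u_0}^{u}e^{t^2}dt,\qquad g=\frac1{Z_1}\int_u^{u_1}\frac{e^{t^2}}{t^2}\,dt, \tag{5}$$

where $Z_0$ and $Z_1$ are the corresponding integrals over $[u_0,u_1]$.

**Lemma 4 (Links with Affine Curvature).** The link (5) is smooth on $[0,1]$, with $g'<0$, $g''>0$ and $R=u_1/u_0$. Its curvature is

$$c(s)=\beta(\bar\eta-s),\qquad \beta=\frac{2Z_0}{Z_1},\qquad \bar\eta=1-\frac{e^{u_1^2}}{2u_1Z_0}.$$

For $u_1=u^*$ and $u_0\downarrow0$, we have $\bar\eta\uparrow\eta^*$.

For example, $(u_0,u_1)=(0.5,1.5)$ gives $\bar\eta\approx0.101$ and $R=3$. The choice $(0.1,1.5)$ gives $\bar\eta\approx0.202$ and $R=15$. No link can go past $\eta^*$:

**Lemma 5 (Extremal Inequality).** Let $g$ be a link with $g''>0$. If $c(s)\ge\beta(b-s)$ on $(0,1)$ for some $\beta>0$ and $b\in\mathbb R$, then $b\le\eta^*$.

Through Section 5.3, fix $0<\eta<\eta^*$ and a link (5) with $\bar\eta>\eta$, and put $m=\beta(\bar\eta-\eta)$. The link and the constants $R$ and $m$ depend only on $\eta$.

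**Theorem 6 (Log-Concavity).** Under the prior (2), the following hold for every kernel, design, $\sigma>0$, $\tau>0$ and $y\in\mathbb R^n$.

- (a) The function $J(\theta,s)-m\,\theta^\top A\theta$ is jointly convex on $\mathbb R^p\times\mathcal C_\eta$. In particular, $p(\theta,s\mid y)$ is log-concave.
- (b) The Hessian of (4) is at least $\frac12\operatorname{diag}(g''(s_i)H_{ii})\succ0$ on $\mathcal C_\eta$. In particular, $\log p(s\mid y)$ is strongly concave and $\hat s$ is unique.

By Prékopa's theorem on marginals of log-concave densities [13], the posterior of every $f(x)$ is log-concave as well. Both (4) and membership in $\mathcal C_\eta$ can be evaluated by linear algebra, and $[0,\eta]^n\subseteq\mathcal C_\eta\subseteq[0,1]^n$. Hence the standard polynomial-time algorithms for maximizing, sampling and integrating log-concave functions [10] apply. Sampling $s$ and then $f\mid s$ averages over outlier patterns, which is a form of the Bayesian model averaging proposed as an extension in [2].

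### 5.3 Outlier Rejection

For a set $O$, let $f^\circ$ be a draw from the oracle GP, and put $t_i^2=\mathbb E\,(y_i-f^\circ(x_i))^2/\sigma^2$ with $t_i\ge0$. Call a point *ambiguous* if it belongs to

$$B=\{i\notin O:t_i>\tau\}\ \cup\ \{i\in O:t_i<R\tau\}.$$

**Theorem 7 (Oracle Guarantee).** If $\iota(O\cup B)\le\eta$, then a draw $\hat f$ from the fitted GP can be coupled with $f^\circ$ so that

$$\mathbb E\,\|\hat f-f^\circ\|_*^2\ \le\ \frac{\iota(B)}{m^2}\sum_{i\in B}t_i^2 .$$

If also $B=\emptyset$, then $\hat s=1_O$ and the fitted GP is exactly the oracle GP.

This statement is deterministic in the data, so it covers adversarially placed outliers. It controls the posterior covariance as well as the mean. Outliers with $t_i\ge R\tau$ contribute nothing to the bound, even if they lie inside the range of the function.

**Corollary 8 (Randomly Placed Corruptions).** Let the clean labels follow the GP with noise variance $\sigma^2$. Let each index belong to $O$ with probability $\epsilon$, independently of everything else. Fix $\alpha\in(0,1)$ and $\epsilon<\epsilon'\le\min(2\epsilon,\eta)$, and assume

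$$\max_iH_{ii}\ \le\ \frac{(\epsilon'-\epsilon)^2}{3\epsilon\log(n/\alpha)} .$$

Take $\tau^2=1+2\log(2n/\alpha)$, and let $\hat\mu$ and $\mu^\circ$ be the means of the fitted and oracle GPs. With probability at least $1-2\alpha$, for all values of the corrupted labels,

$$\frac1n\sum_i\big(\hat\mu(x_i)-\mu^\circ(x_i)\big)^2\ \le\ \Big(\frac{R\tau\sigma}{m}\Big)^2\,\epsilon'\,\frac{n_{\rm near}}{n},$$

where $n_{\rm near}$ counts the $i\in O$ with $|y_i-\mu^\circ(x_i)|<R\tau\sigma$. On the same event, the two GPs coincide if $n_{\rm near}=0$.

For worst-case values the bound is of order $\sigma^2\epsilon^2\log n$. An error of order $\sigma^2\epsilon^2$ is unavoidable in contaminated regression [5].

The leverage condition holds for dense designs. Indeed, $\sigma^2H_{ii}$ is the posterior variance of $f(x_i)$, so it is at most the mean squared error of an average of nearby labels. For Matérn or squared exponential kernels on regular grids in a fixed cube, this error decays polynomially in $n$.

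The full posterior also forgets diverging outliers, apart from the budget they use.

**Proposition 9 (Rejection by the Full Posterior).** Suppose $\iota(O)<\eta$. Fix the labels outside $O$ and let $\min_{i\in O}|y_i|\to\infty$. The posterior of $(\theta,s_{O^c})$ converges in total variation to the density obtained by setting $s_O=1$ in (3) and normalizing. This limit does not involve the labels in $O$.

### 5.4 Sharpness of the Threshold

Concavity alone is easy to obtain. For $\kappa>0$, the link $g(s)=(1-s)/(1+\kappa s)$ has $c\equiv-1/\kappa$ and $R=1+\kappa$. By Lemma 3, it makes (4) convex on the whole cube for all labels exactly when $\kappa\ge L$.

For stationary kernels, the parameterization of [2] is the case $\kappa=k(x,x)/\sigma^2$, which meets this condition only if $K$ is diagonal. The choice $\kappa=L$ always works. However, $L$ typically grows like $n$, so that model removes only outliers about $n$ times larger than its cutoff. Above $\eta^*$, nothing substantially better is possible.

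**Theorem 10 (Lower Bound).** Fix any kernel, design and $\sigma>0$. Let $\eta^*<\epsilon<1$ and $\Delta=(\epsilon-\eta^*)/3$. Let $\mathcal A$ be a family of subsets of $[n]$, closed under taking subsets, that contains a Bernoulli$(\epsilon)$ random set with probability greater than $1-\Delta^2$. Let $\mathcal P$ be the interior of $\operatorname{conv}\{1_O:O\in\mathcal A\}$.

Take any link and any prior density that is positive and finite on $\mathcal P$. Both may depend on the kernel, design and $\sigma$, but not on the labels. If $\log p(s\mid y)$ is concave on $\mathcal P$ for every $y$, then

$$c\ \ge\ -\frac1{\Delta L}\quad\text{on }(0,1),\qquad\text{and}\qquad R\ \ge\ 1+\Delta L .$$

Any convex parameter set that can remove each member of $\mathcal A$ contains $\mathcal P$. The theorem is therefore not specific to our budget. By (1), it says that an outlier's pull can decline only with slope $O(1/L)$. A different prior does not speed this up: concavity at $y=0$ means that the marginal cost of raising $s_i$ cannot decrease with $s_i$.

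For designs with $\max_iH_{ii}\log n\to0$, we obtain the following transition.

| Rate of randomly placed corruptions | Smallest $R$ compatible with concavity for all labels |
|---|---|
| $\epsilon<\eta^*$ | bounded by a constant depending only on $\epsilon$ |
| $\epsilon>\eta^*$ | between $1+\frac13(\epsilon-\eta^*)L$ and $1+L$ |

For budget-constrained models with a fixed link, the failure above $\eta^*$ is multimodality, which no change of coordinates can remove.

**Proposition 11 (Multimodality).** Let $g$ be a link with $g''>0$, let $\eta^*<\eta<1$, and let $k\equiv\sigma^2$. For all large even $n$, and with $\lambda\sum_is_i$ replaced by any continuous label-independent function on $\mathcal C_\eta$, there are labels for which (4) has a disconnected sublevel set.

## 6 Conclusion and Future Work

**Contributions.** A GP with fixed hyper-parameters can reject outliers near the noise level and still have a log-concave posterior for all data. The construction combines an information budget with a link of affine curvature. Among common coordinatewise parameterizations, the limiting corruption rate is exactly $\eta^*\approx22.16\%$.

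**Limitations.** Concavity does not extend to length-scales or to the base noise variance. A point with leverage above $\eta$ cannot be removed entirely, so the rejection guarantees need redundancy in the design. The constants $R$ and $1/m$ grow as $\eta\uparrow\eta^*$. The threshold limits concave models of this form, and other efficient estimators can exceed it. We report no experiments.

**Extensions.** It is open whether models with additional latent variables can remain log-concave at rates up to $1/2$. It would also be useful to find an analogue of the budget for the prior variances in sparse Bayesian learning.

## A Theoretical Results and Proofs

We rescale so that $\sigma=1$.

### A.1 Concavity

**Proof of Lemma 3.** Take a direction $(v,\delta)$ at $(\theta,s)$. Write $z=\Phi v$, $r=y-\Phi\theta$ and $g_i=g(s_i)$, and similarly for derivatives. The second directional derivative of $J$ is

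$$J''=2\|v\|^2+\sum_i\big(2g_iz_i^2-4g_i'\delta_ir_iz_i+g_i''\delta_i^2r_i^2\big). \tag{6}$$

At the minimizer $\theta=A_s^{-1}\Phi^\top D_{g(s)}y$, the residual $r$ is the vector in the statement. The second derivative of $q$ along $\delta$ is the minimum of (6) over $v$, which equals $(\delta\odot r)^\top N(\delta\odot r)$. This gives the first formula.

Next, $\partial_i\log\det A_s=g_i'V_{ii}$ and $\partial_jV_{ii}=-g_j'V_{ij}^2$. So the Hessian of $\log\det A_s$ is $\operatorname{diag}(g_i''V_{ii})-(D_{g'}VD_{g'})\odot V$, which is the second formula.

The map $y\mapsto r$ is invertible and $\nabla^2q=D_rND_r$, so conditions 1 and 2 are equivalent. Condition 2 implies $g_i''\ge2g_i'^2V_{ii}>0$. When all $g_i''>0$, put $D=\operatorname{diag}(2g_i'^2/g_i'')$. Then

$$N\succeq0\iff D^{1/2}\Phi A_s^{-1}\Phi^\top D^{1/2}\preceq I\iff\Phi^\top D\Phi\preceq A_s .$$

The last inequality is the one in condition 3. ∎

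**Proof of Lemma 4.** From (5), $ds/du=e^{u^2}/Z_0$ and $dg/du=-e^{u^2}/(Z_1u^2)$. Hence

$$g'=-\frac{Z_0}{Z_1u^2},\qquad g''=\frac{2Z_0^2e^{-u^2}}{Z_1u^3},\qquad c=g-\frac{e^{u^2}}{Z_1u}.$$

This gives the signs and $R=u_1/u_0$. Differentiating gives $dc/du=-2e^{u^2}/Z_1$, so $dc/ds=-\beta$. Also $c(1)=-e^{u_1^2}/(Z_1u_1)=\beta(\bar\eta-1)$. Finally, $\bar\eta\uparrow1-1/\Lambda(u_1)$ as $u_0\downarrow0$. ∎

**Proof of Lemma 5.** Direct differentiation gives

$$\Lambda'+(2u-1/u)\Lambda=2u. \tag{7}$$

At a critical point $u>0$, (7) and its derivative give $\Lambda''=-2\Lambda/u^2<0$. So there is at most one critical point. Since $\Lambda(0)=0$, $\Lambda(3/2)>1$ and $\Lambda(u)\to1$ as $u\to\infty$, there is exactly one, namely $u^*$. Thus $\Lambda$ increases on $(0,u^*)$.

Let $\bar\Lambda(u)=\Lambda(\min(u,u^*))$. This function is $C^1$ and nondecreasing, with values in $(0,M]$. It satisfies

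$$\bar\Lambda'+(2u-1/u)\bar\Lambda\ge2u. \tag{8}$$

For $u\le u^*$ this is (7). For $u\ge u^*$ it reads $M(1-1/(2u^2))\ge1$. Equality holds at $u^*$, and the left side increases with $u$.

Now define functions of $s\in(0,1)$ by

$$u=\sqrt{\beta/(2|g'|)},\qquad U=g+\beta(s-b).$$

Then $u'>0$, $U'=\beta(1-1/(2u^2))$ and $2g'^2/g''=\beta/(2uu')$. The hypothesis on $c$ becomes $Uu'\ge\beta/(2u)$. In particular $U>0$. By (8),

$$\big(\bar\Lambda(u)U\big)'=\bar\Lambda'(u)\,u'U+\bar\Lambda(u)U'\ \ge\ \frac{\beta}{2u}\Big[\bar\Lambda'(u)+(2u-1/u)\bar\Lambda(u)\Big]\ \ge\ \beta .$$

Thus $MU(t)\ge\beta(t-s)$ for $0<s<t<1$. Let $s\downarrow0$ and $t\uparrow1$. Since $g(1)=0$, we obtain $M(1-b)\ge1$. ∎

**Proof of Theorem 6.** We have $\beta\bar\eta=c(0)<g(0)=1$. For $s\in\mathcal C_\eta$,

$$I+\Phi^\top D_{c(s)}\Phi=(1-\beta\bar\eta)I+\beta\big(\bar\eta A-\Phi^\top D_s\Phi\big)\ \succeq\ mA. \tag{9}$$

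Completing the square in (6) gives

$$J''=2v^\top\big(I+\Phi^\top D_{c(s)}\Phi\big)v+\sum_ig_i''\Big(\delta_ir_i-\frac{2g_i'z_i}{g_i''}\Big)^2\ \ge\ 2m\,v^\top Av .$$

The domain is convex, so (a) follows.

For (b), take $s$ in the interior of $\mathcal C_\eta$. Lemma 3 and (9) give $N\succeq0$. By the Schur product theorem, $N\odot rr^\top$ and $N\odot V$ are positive semidefinite. Since $A_s\preceq A$, we have $V_{ii}\ge H_{ii}$. This proves the bound, which extends to the boundary by continuity. ∎

### A.2 Outlier Rejection

**Proof of Theorem 7.** We use the Gaussian variational objective in mean and square-root coordinates, as in [19]. Let $\xi\sim\mathcal N(0,I_p)$. For $w=(\mu,S)$ with $S$ symmetric, write $w(\xi)=\mu+S\xi$ and $\|w\|_A^2=\mathbb E\,w(\xi)^\top Aw(\xi)$. For $S\succ0$, define

$$F(w,s)=\mathbb E\,J(w(\xi),s)-2\log\det S+\lambda\sum_is_i .$$

By Theorem 6(a), $F-m\|w\|_A^2$ is jointly convex for $s\in\mathcal C_\eta$.

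For fixed $s$, the minimizer $w_s$ has $\mu=\arg\min_\theta J(\theta,s)$ and $S=A_s^{-1/2}$. So $w_s(\xi)$ has the law of $\theta$ given $s$ and $y$, and $F(w_s,s)$ equals (4) up to a constant. Put $\hat w=w_{\hat s}$ and $w^\circ=w_{1_O}$. Then $(\hat w,\hat s)$ minimizes $F$.

Let $s^\circ$ minimize $F(w^\circ,\cdot)$ over the whole cube. Its $i$th coordinate minimizes the convex function $g(s)t_i^2+\lambda s$. Since $\lambda=\tau^2|g'(0)|=R^2\tau^2|g'(1)|$,

$$s_i^\circ=0\ \text{ if }t_i\le\tau,\qquad s_i^\circ=1\ \text{ if }t_i\ge R\tau .$$

Thus $s^\circ$ agrees with $1_O$ outside $B$. It is supported on $O\cup B$ and so lies in $\mathcal C_\eta$.

Let $d=w^\circ-\hat w$. Convexity of $F-m\|w\|_A^2$ gives

$$2m\|d\|_A^2\le\big\langle\nabla F(w^\circ,s^\circ)-\nabla F(\hat w,\hat s),\,(d,\,s^\circ-\hat s)\big\rangle\le\langle\nabla_wF(w^\circ,s^\circ),d\rangle .$$

The second inequality uses the first-order optimality of $(\hat w,\hat s)$ and of $s^\circ$.

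Put $a_i=g(s_i^\circ)-1\{i\notin O\}$. Then $|a_i|\le1$, and $a_i=0$ outside $B$. Since $\nabla_wF(w^\circ,1_O)=0$, the right side above equals

$$-2\sum_{i\in B}a_i\,\mathbb E\big[(y_i-\phi_i^\top w^\circ(\xi))\,\phi_i^\top d(\xi)\big]\ \le\ 2\Big(\sum_{i\in B}t_i^2\Big)^{1/2}\iota(B)^{1/2}\,\|d\|_A,$$

by Cauchy–Schwarz and the definition of $\iota$. Therefore $\|d\|_A^2\le m^{-2}\iota(B)\sum_{i\in B}t_i^2$. Couple the two GPs by using the same $\xi$ and the same $f^\perp$. Then $\mathbb E\|\hat f-f^\circ\|_*^2=\|d\|_A^2$.

If $B=\emptyset$, then $s^\circ=1_O$, and $(w^\circ,1_O)$ satisfies the first-order conditions of the convex problem. Uniqueness gives $\hat s=1_O$. ∎

**Proof of Corollary 8.** We use the matrix Chernoff bound [16] in the following form. If $X_i$ are independent $p\times p$ matrices with $0\preceq X_i\preceq hI$ and $\sum_i\mathbb EX_i\preceq\epsilon I$, then

$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge(1+t)\epsilon\Big]\le p\,e^{-t^2\epsilon/(3h)}\qquad(0\le t\le1).$$

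Apply it to $X_i=1\{i\in O\}A^{-1/2}\phi_i\phi_i^\top A^{-1/2}$, with $h=\max_iH_{ii}$ and $t=\epsilon'/\epsilon-1$. Since $p\le n$, we get $\iota(O)\le\epsilon'$ with probability at least $1-\alpha$.

Given $O$, the oracle residuals on $O^c$ are $(K_{O^cO^c}+I)^{-1}y_{O^c}$. They are centered Gaussians with variances at most one. The oracle posterior variances at those points are also at most one. By a union bound, $t_i\le\tau$ for all $i\notin O$ with probability at least $1-\alpha$.

Neither event involves the corrupted values. On both events, $B\subseteq O$, $|B|\le n_{\rm near}$, and $t_i<R\tau$ on $B$. Theorem 7 and Jensen's inequality finish the proof. ∎

**Proof of Proposition 9.** Multiply the unnormalized posterior by $\prod_{i\in O}y_i^2$. For fixed $\theta$, the factor belonging to $i\in O$ is the measure

$$\nu_i(ds)=y_i^2\exp\big(-\tfrac12[g(s)r_i^2+\lambda s]\big)\,ds,\qquad r_i=y_i-\phi_i^\top\theta .$$

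By convexity, $g(s)\ge|g'(1)|(1-s)$. So the mass of $\nu_i$ is at most

$$y_i^2\min\Big(1,\frac{2}{|g'(1)|r_i^2}\Big)\ \le\ \frac4{|g'(1)|}+2(\phi_i^\top\theta)^2. \tag{10}$$

Substituting $1-s=t/r_i^2$ shows that $\nu_i$ converges weakly to a point mass at $1$ of size $C=2e^{-\lambda/2}/|g'(1)|$.

Fix $s_{O^c}$. If the vector with $s_O=1$ lies in $\mathcal C_\eta$, then every $s_O$ is feasible, and the integral over $s_O$ tends to $C^{|O|}$. Otherwise the feasible $s_O$ form a closed set that misses the all-ones vector, and the integral tends to zero.

By (10), the integrated density is dominated by a fixed polynomial in $\theta$ times $e^{-\|\theta\|^2/2}$. It therefore converges in $L^1$. The limit has positive mass, because every $s_{O^c}$ with entries at most $\eta-\iota(O)$ is feasible. Normalizing proves the claim. ∎

### A.3 Sharpness

**Proof of Theorem 10.** The function $-2\log p(s\mid y)$ is $q(s)$ plus a finite function of $s$ that does not involve $y$, up to a constant. Scale $y$ by a factor tending to infinity and divide by its square. This shows that $q$ is convex on $\mathcal P$ for every $y$.

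Let $a$ be a unit top eigenvector of $K$, and let $v$ be the unit vector with $\Phi v=\sqrt L\,a$. Put $\tilde c=c+1/L$. Lemma 3, tested on $v$, gives

$$g''(z_i)>0\ \text{ for all }i,\qquad\sum_ia_i^2\,\tilde c(z_i)\ge0\qquad(z\in\mathcal P). \tag{11}$$

*Step 1: two-valued points of $\mathcal P$.* Put $b=\eta^*+\Delta=\epsilon-2\Delta$. Fix $0<s\le b<t<1$ and let $\omega=(b-s)/(t-s)$. For $T\subseteq[n]$, let $z^T$ equal $t$ on $T$ and $s$ elsewhere. We claim that some $T$ satisfies

$$z^T\in\mathcal P\qquad\text{and}\qquad X:=\sum_{i\in T}a_i^2\ge\omega .$$

Include each index in $T$ independently with probability $\min(1,\omega+\Delta)$. Then $\Pr[X\ge\omega]\ge\Delta$. This is clear if the inclusion probability is one. Otherwise it follows from $\omega+\Delta=\mathbb EX\le\omega+\Pr[X\ge\omega]$.

Given $T$, include each $i$ in $O$ independently with probability $z_i^T+\Delta(1-z_i^T)$. Unconditionally, $O$ is a Bernoulli set with rate at most $b+2\Delta=\epsilon$. Since $\mathcal A$ is closed under subsets, $\Pr[O\notin\mathcal A]<\Delta^2$. By Markov's inequality, the event $\Pr[O\notin\mathcal A\mid T]\ge\Delta$ has probability less than $\Delta$.

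Hence some $T$ has both $X\ge\omega$ and $\Pr[O\in\mathcal A\mid T]>1-\Delta$. For this $T$, the vector $\bar z=\mathbb E[1_O\mid T,\,O\in\mathcal A]$ lies in the convex hull, and

$$1-\bar z_i\le\frac{(1-\Delta)(1-z_i^T)}{\Pr[O\in\mathcal A\mid T]}<1-z_i^T .$$

Because $\mathcal A$ is closed under subsets, the hull contains the box $\prod_i[0,\bar z_i]$. Both $z^T$ and the constant vector $(s,\dots,s)$ lie in the interior of this box, and so in $\mathcal P$.

*Step 2: an affine lower bound.* By Step 1 and (11), $g''>0$ on $(0,1)$ and $\tilde c\ge0$ on $(0,b]$. For $s<b<t$, we also get $(1-X)\tilde c(s)+X\tilde c(t)\ge0$ with $X\ge\omega$. If $\tilde c(t)<0$, the inequality persists when $X$ is lowered to $\omega$. Therefore

$$\frac{\tilde c(s)}{b-s}\ \ge\ \beta:=\max\Big(0,\ \sup_{b<t<1}\frac{-\tilde c(t)}{t-b}\Big)\qquad(0<s<b).$$

So $\beta$ is finite, and $\tilde c(s)\ge\beta(b-s)$ on all of $(0,1)$.

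*Step 3: conclusion.* If $\beta>0$, apply Lemma 5 with $b-1/(\beta L)$ in place of $b$. This gives $\beta\le1/(\Delta L)$, which also holds if $\beta=0$. Hence

$$c\ \ge\ -\frac1L-\beta(1-b)\ \ge\ -\frac{1-\eta^*}{\Delta L}\ \ge\ -\gamma,\qquad\gamma:=\frac1{\Delta L}.$$

Let $r=|g'|^{-1/2}$. Then $r'>0$ and $((g+\gamma)r)'=r'(c+\gamma)\ge0$. So $r(t)/r(s)\ge(g(s)+\gamma)/(g(t)+\gamma)$ for $s<t$. Letting $s\downarrow0$ and $t\uparrow1$ gives $R\ge1+1/\gamma$. ∎

**Proof of Proposition 11.** First, some law on at most two points of $(0,1)$ has mean $\eta$ and a negative mean of $c$. Suppose not. Then $c(\eta)\ge0$, and $c(s)/(\eta-s)\ge-c(t)/(t-\eta)$ for all $s<\eta<t$. Hence $c(s)\ge\beta(\eta-s)$ on $(0,1)$ for some real $\beta$. Lemma 5 excludes $\beta>0$. If $\beta\le0$, then $c\ge0$ on $[\eta,1)$, so $g|g'|^{-1/2}$ is nondecreasing there by (1). Then $(1/g)'=|g'|/g^2$ is bounded on $[\eta,1)$, contradicting $g(1)=0$.

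For this kernel, $\theta$ is a scalar, $\phi_i=1$, and $\mathcal C_\eta=\{s\in[0,1]^n:\sum_is_i\le\eta(n+1)\}$. Round the law just found and shift its atoms by $O(1/n)$. By continuity of $c$, for large even $n$ this gives $s^*\in(0,1)^n$, consisting of equal pairs, with

$$\sum_is_i^*=\eta(n+1),\qquad1+\sum_ic(s_i^*)<0 .$$

Choose $y_i=\pm|g'(s_i^*)|^{-1/2}$, with opposite signs within each pair. At $(0,s^*)$ we have $\partial_\theta J=0$ and $\partial_{s_i}J=-1$. Since $g$ is convex, $s^*$ minimizes $J(0,\cdot)$ on $\mathcal C_\eta$. Call the minimum $J_0$.

Take the direction $v=1$, $\delta_i=2g_i'/(g_i''y_i)$. It is feasible because $\sum_i\delta_i=0$. The first derivative of $J$ along it vanishes. By (6), the second derivative is $2(1+\sum_ic(s_i^*))<0$. So some $s'\in\mathcal C_\eta$ has $q(s')<J_0$. Swapping the coordinates within each pair gives $s''$ with $q(s'')=q(s')$.

The minimizer $\hat\theta(s)$ of $J(\cdot,s)$ is continuous in $s$, and $q(s)\ge J_0$ wherever $\hat\theta(s)=0$. Thus $\hat\theta(s')=-\hat\theta(s'')\ne0$.

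Now multiply the labels by $C>0$. The objective becomes $C^2q$ plus a bounded function independent of $C$. For large $C$, its sublevel set at height $C^2(q(s')+J_0)/2$ contains $s'$ and $s''$ and avoids $\{\hat\theta=0\}$. It is therefore disconnected. ∎
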